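\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Stable Shapes for No-Collision Transportation Maps\\ and Manifold Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No-collision distances replace optimal transportation (OT) by a sequence of median cuts. Negrini and Nurbekyan showed that they recover translation and dilation manifolds, and asked about their stability, their relation to OT distances, and the role of the slicing schedule. We determine, in every dimension $d\geq2$, all shapes at which no-collision distances are Lipschitz under boundary perturbations uniformly over schedules. They are the convex bodies whose largest principal radius of curvature is integrable, and this integral gives the best Lipschitz constant up to dimensional factors. The same characterization holds for linearized OT, uniformly over reference measures. We then prove that every schedule gives a distance bi-Lipschitz equivalent to the OT distance on compact regular manifolds of strongly convex shapes, and that finitely many cuts already give a bi-Lipschitz Euclidean embedding. For the rotations of a centered ellipse, we find the distortion of every schedule up to the factor $8/(3\pi)$. In contrast, the rotation manifold of a letter S has infinite length for every schedule.
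\end{abstract}

\section{Introduction}

Images of one object in different poses have many pixels but depend on few parameters. Manifold learning tries to find these parameters from pairwise distances, and so it needs a distance that changes in proportion to them. For images with sharp edges the pixelwise Euclidean distance fails this test. Moving an edge by $\delta$ changes the image by about $\sqrt\delta$, and smooth motions trace curves of infinite length~\cite{DG}. The Wasserstein distance $W_2$ does not have this defect, which is one reason for its use in manifold learning~\cite{HHK,CHKM}. Its drawback is that each evaluation is an optimization problem.

No-collision maps~\cite{NIO} need only medians. One cuts two measures recursively into parts of equal mass, in directions prescribed by a \emph{slicing schedule} $\cS$, and matches corresponding parts. Negrini and Nurbekyan~\cite{NN} proved that the resulting distance $W_\cS$ equals $W_2$ on translations of a measure and, for coordinate cuts, on its dilations. They also proved that neither distance makes the rotations of an off-center ellipse a circle. Their positive results concern families on which no-collision maps are exactly optimal. For other families they left open how $W_\cS$ compares with $W_2$, whether it is stable, and how much the schedule matters~\cite[Section 3.2]{NN}. The difficulty is that a displaced cut displaces all the cuts below it, so that level-by-level estimates deteriorate with the depth.

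In this work, we answer these questions for shapes, in the form that is uniform over schedules. Let $\Lambda(K)$ be the largest ratio $W_\cS/\delta$, as $\delta\to0$, that can be produced by choosing a schedule and rearranging the shape $K$ within distance $\delta$ of its boundary. Our main result, Theorem~\ref{thm:main}, states that $\Lambda(K)=\infty$ unless $K$ is convex, and that for every convex body
\begin{equation}\label{eq:intro}
\frac{c_d}{|K|}\int_{\partial K}r_K\,d\cH\ \leq\ \Lambda(K)^2\ \leq\ \frac{C_d}{|K|}\int_{\partial K}r_K\,d\cH .
\end{equation}
Here $r_K$ is the largest principal radius of curvature and $\cH$ is the surface measure. No smoothness is assumed. For instance, $\Lambda$ is finite for the unit ball of $\ell^p$ exactly when $1<p<3$. We also show that no-collision partitions are limits of linearized OT (LOT) partitions. Consequently, the same criterion identifies the shapes at which Brenier maps are Lipschitz stable uniformly in the source measure.

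We apply these estimates to manifold learning in Theorem~\ref{thm:manifold}. On a compact regular family of strongly convex shapes, or of affine images of one shape with $\Lambda(K)<\infty$, the distances $W_\cS$ and $W_2$ are both bi-Lipschitz equivalent to the parameter distance. The constants do not depend on the schedule. This covers rotations, shears and nonlinear deformations, and there is an analogous statement for strongly log-concave densities. Moreover, a fixed finite number of the usual coordinate cuts gives an embedding that is bi-Lipschitz at all scales.

For the rotations of a centered ellipse with semi-axes $a>b$, we prove that \emph{every} schedule satisfies
\[
\frac{8}{3\pi}\sqrt{1+\frac{a^2}{b^2}}\ \leq\ \sup\frac{W_\cS}{W_2}\ \leq\ \sqrt{1+\frac{a^2}{b^2}} .
\]
Since $8/(3\pi)\approx0.85$, the worst-case error is governed by the shape and hardly at all by the schedule. Nor can a good schedule compensate for a lack of convexity: we exhibit a simply connected shape whose rotation manifold has infinite length for all schedules.

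Section~\ref{sec:prior} reviews related results, and Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:convexity} contains the convexity estimates that replace level-by-level arguments. We prove~\eqref{eq:intro} in Section~\ref{sec:stable}, and treat general manifolds and rotation manifolds in Sections~\ref{sec:manifolds} and~\ref{sec:rotation}.

\section{Prior work}\label{sec:prior}

Wassmap~\cite{HHK} applies multidimensional scaling (MDS) to Wasserstein distances and recovers translations and dilations. LOT~\cite{WSBOR} reduces the cost by representing each measure by its Brenier map from a fixed reference. Guarantees for LOT near families on which it is exact appear in~\cite{MC,CHKM}.

The distortion of no-collision maps was raised as a problem already in~\cite{NIO}. Since then, these maps have been developed into fast matching algorithms~\cite{GBNC,ZWZ}. For cyclic coordinate cuts and densities bounded above and below on a box, Zhang, Wang and Zhang~\cite{ZWZ} prove a convergence rate for an empirical distance built on the population partition, and consistency of the empirical partition at fixed depth. They also document a loss of accuracy for nearby measures, which is the regime studied here. We know of no earlier characterization of stable shapes, and of no bi-Lipschitz guarantee for no-collision distances on general manifolds of shapes.

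The stability of LOT has a larger literature, following~\cite{DM} among others. For a fixed reference that is uniform on a convex body, or more generally log-concave, Brenier maps are $1/3$-H\"older in $W_2$ over bounded targets, and the exponent is optimal~\cite{OAI,LM,WW}. Lipschitz estimates are available under regularity assumptions on the potentials or densities~\cite{MBNW,CDK}. Our result is complementary. We fix the target, allow all references, and obtain a necessary and sufficient condition for a linear estimate in the size of a boundary perturbation. The maps involved can be discontinuous.

Several ideas below are borrowed. Cutting two sets by parallel hyperplanes, so that the Minkowski averages of the pieces are disjoint, is the Hadwiger--Ohmann proof of the Brunn--Minkowski inequality~\cite{HO}. We combine it with McCann's displacement convexity~\cite{McC}. The passage from convexity to a transportation inequality is standard~\cite{OV,AGS}; see~\cite{CL} for recent uses on subsets of Wasserstein space. In particular, for LOT the inequality~\eqref{eq:talagrand} below is a known consequence of~\cite{AGS}, and its Gaussian case for $W_2$ is due to Talagrand~\cite{Tal}. Proposition~\ref{prp:LOT} is modeled on the approximation of Knothe maps by Brenier maps in~\cite{CGS}. Proposition~\ref{prp:rolling} is an integral form of Blaschke's rolling theorem~\cite{Sch}. Its proof uses coverings by sections in the spirit of~\cite{CG}, with no doubling assumption. A distributional estimate for balls rolling \emph{inside} a convex body was given in~\cite{SW}.

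\section{Preliminaries on optimal and no-collision transportation maps}\label{sec:prelim}

Throughout, $d\geq2$, and $c_d,C_d$ are positive constants that depend only on $d$ and may change between occurrences. We write $\mathcal P_{ac,2}$ for the absolutely continuous probability measures on $\R^d$ with finite second moment. The uniform probability measure on a bounded Borel set $K$ of volume $|K|>0$ is $\mu_K$. A \emph{shape} is a nonempty compact set that is the closure of its interior, and a \emph{convex body} is a convex shape.

\subsection{Optimal transportation}

For a coupling $\pi$ of $\mu,\nu\in\mathcal P_{ac,2}$ put
\[
\cost(\pi)=\int|x-y|^2d\pi(x,y),\qquad \pi^t=\big((1-t)x+ty\big)\sharp\pi,\quad 0\leq t\leq1 .
\]
The least cost of a coupling is $W_2^2(\mu,\nu)$. Given a reference $\sigma\in\mathcal P_{ac,2}$, let $T_\sigma^\mu$ be the Brenier map from $\sigma$ to $\mu$. It is the gradient of a convex function, and hence monotone. The \emph{LOT coupling} is $(T_\sigma^\mu,T_\sigma^\nu)\sharp\sigma$, and its cost is denoted by $W_{2,\sigma}^2(\mu,\nu)$.

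For a measure $\eta$ with density $f$, let $\mathcal E_1(\eta)=\int f\log f$ and $\mathcal E_p(\eta)=\int f^p$ for $p>1$. These are set to $+\infty$ if $\eta$ has no density.

\begin{definition}
A coupling $\pi$ of $\mu$ and $\nu$ is \emph{non-compressing} if
\[
\mathcal E_p(\pi^t)\leq(1-t)\mathcal E_p(\mu)+t\,\mathcal E_p(\nu),\qquad\forall p\geq1,\ t\in(0,1).
\]
\end{definition}

If $\pi$ is non-compressing and the densities of $\mu,\nu$ are at most $M$, then $\mathcal E_p(\pi^t)\leq M^{p-1}$ for $p>1$. Letting $p\to\infty$ shows that the density of $\pi^t$ is at most $M$.

\begin{theorem}[{\cite{McC}, \cite[Proposition 9.3.9]{AGS}}]\label{thm:mccann}
Optimal couplings and LOT couplings of measures in $\mathcal P_{ac,2}$ are non-compressing.
\end{theorem}

\subsection{No-collision distances}

A slicing schedule is a sequence $\cS=((b_k,s_k))_{k\geq1}$ of binary labels and unit vectors. To slice $\mu\in\mathcal P_{ac,2}$, start from the cell $\Omega_0^\mu=\R^d$. At step $k$, replace the current cell with label $b=b_k$ by
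\[
\Omega^\mu_{b0}=\Omega^\mu_b\cap\{x\cdot s_k\leq h\},\qquad \Omega^\mu_{b1}=\Omega^\mu_b\cap\{x\cdot s_k>h\},
\]
where $h$ gives the two parts equal mass. The cells are unique up to $\mu$-null sets. A cell at depth $|b|$ in this binary tree has mass $m_b=2^{-|b|}$, the root having depth zero. Let $\mu^b$ be $\mu$ conditioned on $\Omega_b^\mu$, and let $x_b(\mu)$ be the mean of $\mu^b$. With sums over the $N+1$ cells present after $N$ cuts, define
\begin{equation}\label{eq:def}
\hat W_{\cS_N}^2(\mu,\nu)=\sum_bm_b|x_b(\mu)-x_b(\nu)|^2,\qquad
W_{\cS_N}^2(\mu,\nu)=\sum_bm_bW_2^2(\mu^b,\nu^b).
\end{equation}
The first quantity is the distance between center-of-mass features that is computed in~\cite{NN}. The second is the least cost of a coupling that \emph{respects the cells}, meaning that $\pi(\Omega_b^\mu\times\Omega_b^\nu)=m_b$ for all $b$. It is attained by $\pi_N=\sum_bm_b\pi_{N,b}$, where $\pi_{N,b}$ is the optimal coupling of $\mu^b$ and $\nu^b$. Thus $W_{\cS_N}$ is a bounded nondecreasing sequence, and we put $W_\cS=\lim_NW_{\cS_N}$. Minkowski's and Jensen's inequalities show that $W_\cS$ is a metric and that
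\begin{equation}\label{eq:order}
\max\{W_2,\hat W_{\cS_N}\}\leq W_{\cS_N}\leq W_\cS .
\end{equation}

\begin{remark}
This extends the distance $W_{\cS,2}$ of~\cite{NN} to all schedules and all of $\mathcal P_{ac,2}$. In the setting of~\cite{NN}, the supports are compact and their boundaries carry no mass. Moreover, by~\cite[Theorem 3]{NIO}, for $\mu$-a.e.\ $x$ there is a unique interior point $t(x)$ of $\operatorname{supp}\nu$ whose cells have the same labels as those of $x$, and $t\sharp\mu=\nu$. Any weak limit of $\pi_N$ respects all cells, because cell boundaries are null. It is therefore $(x,t(x))\sharp\mu$, and $W_\cS^2=\int|t(x)-x|^2d\mu$.
\end{remark}

We use three consequences of the definition. A map $x\mapsto\lambda x+v$ with $\lambda>0$ carries cells to cells. Hence, writing $\bar x(\mu)$ for the mean of $\mu$ and $\mu^\circ$ for its centered translate,
\begin{align}
W_\cS(\mu,(\lambda x)\sharp\mu)&\leq|\lambda-1|\,\|x\|_{L^2(\mu)},\label{eq:scale}\\
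W_\cS^2(\mu,\nu)&=|\bar x(\mu)-\bar x(\nu)|^2+W_\cS^2(\mu^\circ,\nu^\circ).\label{eq:center}
\end{align}
If $F(x)=Ax+v$ is invertible and $\cS'$ has the directions $A^\top s_k/|A^\top s_k|$, then $F$ carries $\cS'$-cells to $\cS$-cells, and so
\begin{equation}\label{eq:affine}
W_\cS(F\sharp\mu,F\sharp\nu)\leq\|A\|\,W_{\cS'}(\mu,\nu).
\end{equation}

The \emph{cyclic schedule} in orthonormal directions $e_1,\dots,e_j$ cuts all cells in direction $e_1$, then all in direction $e_2$, and so on, and repeats this round forever. Fix $D>0$, and let $l_{b,i}$ be the length of $\{x\cdot e_i:x\in\Omega_b^\mu\}\cap[-D/2,D/2]$. A cut in direction $e_i$ splits this interval into two, each with half the weight, while other cuts do not change it. Therefore, after $k$ rounds,
\begin{equation}\label{eq:cyclic}
\sum_bm_b\,l_{b,i}=2^{-k}D,\qquad1\leq i\leq j .
\end{equation}

\subsection{No-collision partitions as limits of LOT}

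\begin{proposition}\label{prp:LOT}
If $\mu,\nu\in\mathcal P_{ac,2}$ have compact supports, then for every schedule $\cS$
\[
W_\cS(\mu,\nu)\leq\sup_{\sigma\in\mathcal P_{ac,2}}W_{2,\sigma}(\mu,\nu).
\]
\end{proposition}

\begin{proof}
Consider the tree of the first $N$ cuts, and write $s(a)$ for the direction used at an internal node $a$. For a leaf $b$ put $z_b=\sum_a\pm\varepsilon^{|a|}s(a)$. The sum runs over the strict ancestors of $b$, with the minus sign if $b$ descends from $a0$ and the plus sign if it descends from $a1$. Let $\sigma_b$ be uniform on $B(z_b,\varepsilon^N)$, and let $\sigma=\sum_bm_b\sigma_b$. Put $T=T_\sigma^\mu$ and $\mu_\varepsilon^b=T\sharp\sigma_b$.

Suppose that $b$ descends from $a0$ and $b'$ from $a1$. Since $|a|<N$, points $z,z'$ of the corresponding balls satisfy $z'-z=\varepsilon^{|a|}(2s(a)+O(\varepsilon))$. As $T$ is monotone and bounded, we obtain $(T(z')-T(z))\cdot s(a)\geq-C\varepsilon$. Hence any subsequential weak limits $\tilde\mu^b$ of $\mu^b_\varepsilon$ satisfy $\sum_bm_b\tilde\mu^b=\mu$ and
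\[
x\cdot s(a)\leq x'\cdot s(a),\qquad\forall x\in\operatorname{supp}\tilde\mu^b,\ x'\in\operatorname{supp}\tilde\mu^{b'} .
\]
The sums of $m_b\tilde\mu^b$ below $a0$ and below $a1$ thus have equal masses and are separated by a hyperplane normal to $s(a)$. Hyperplanes are $\mu$-null, so induction from the root gives $\tilde\mu^b=\mu^b$. The same argument applies to $\nu$, and
\[
W_{2,\sigma}^2(\mu,\nu)\geq\sum_bm_bW_2^2(\mu_\varepsilon^b,\nu_\varepsilon^b)\longrightarrow W_{\cS_N}^2(\mu,\nu)\quad\text{as }\varepsilon\to0 .
\]
It remains to let $N\to\infty$.
\end{proof}

\section{Convexity along no-collision maps}\label{sec:convexity}

The absence of collisions enters through the following lemma.

\begin{lemma}\label{lma:glue}
For every schedule and every $N$, the coupling $\pi_N$ is non-compressing.
\end{lemma}

\begin{proof}
Two distinct leaves $b,b'$ are separated at their last common ancestor by a hyperplane $\{x\cdot s=h\}$ for $\mu$ and by $\{x\cdot s=h'\}$ for $\nu$, in the same order. Hence $\pi_{N,b}^t$ and $\pi_{N,b'}^t$ are concentrated on the half-space $\{x\cdot s\leq(1-t)h+th'\}$ and on its complement, in some order. The measures $\pi_{N,b}^t$ are therefore mutually singular for each $t\in[0,1]$, and
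\[
\mathcal E_1(\pi_N^t)=\sum_bm_b\big(\mathcal E_1(\pi_{N,b}^t)+\log m_b\big),\qquad
\mathcal E_p(\pi_N^t)=\sum_bm_b^p\,\mathcal E_p(\pi_{N,b}^t),\quad p>1 .
\]
Apply Theorem~\ref{thm:mccann} to each term.
\end{proof}

Thus a bound on the cost of all non-compressing couplings is a bound on $W_\cS^2$ for all schedules and on $W_{2,\sigma}^2$ for all references.

\begin{proposition}\label{prp:potential}
Assume that $K,L$ are bounded Borel sets of equal positive volume, and that $\pi$ is a non-compressing coupling of $\mu_K$ and $\mu_L$. Let $V:\R^d\to\R\cup\{+\infty\}$ be lower semicontinuous with $V-|x|^2/2$ convex, and put $Z=\{V\leq0\}$. Then
\begin{equation}\label{eq:mid}
|K|\cost(\pi)\leq4\int_{K\triangle Z}|V|+4\int_{L\triangle Z}|V| .
\end{equation}
If $Z=K$, then
\begin{equation}\label{eq:pyth}
\cost(\pi)\leq\frac2{|K|}\int_{K\triangle L}|V|=2\int V\,d(\mu_L-\mu_K).
\end{equation}
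\end{proposition}

\begin{proof}
The function $V$ is bounded below and $Z$ is compact. The measure $|K|\pi^t$ has a density $g_t$ with $0\leq g_t\leq1$. This bound and the strong convexity of $V$ give
\[
\int_ZV\leq\int Vg_t\leq(1-t)\int_KV+t\int_LV-\frac{t(1-t)}2|K|\cost(\pi).
\]
Since $\int_KV-\int_ZV=\int_{K\triangle Z}|V|$, and likewise for $L$, we obtain
\[
\frac{t(1-t)}2|K|\cost(\pi)\leq(1-t)\int_{K\triangle Z}|V|+t\int_{L\triangle Z}|V| .
\]
Take $t=1/2$ for~\eqref{eq:mid}. If $Z=K$, divide by $t$ and let $t\to0$.
\end{proof}

We call a convex body \emph{$\rho$-convex} if it is an intersection of closed balls of radius $\rho$. By Blaschke's theorem this includes all $C^2$ convex bodies with principal curvatures at least $1/\rho$, but corners are also allowed. A probability measure $e^{-U}dx$ is \emph{$\kappa$-log-concave} if $U-\kappa|x|^2/2$ is convex. We write $H(\nu|\mu)$ for the relative entropy and put
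\[
(\partial K)_\delta=\{x:\dist(x,\partial K)\leq\delta\}.
\]

\begin{theorem}\label{thm:explicit}
The following estimates hold for every schedule $\cS$.
\begin{enumerate}
\item If $K$ is $\rho$-convex and $L$ is any bounded Borel set with $|L|=|K|$, then
\begin{equation}\label{eq:W2}
W_2^2(\mu_K,\mu_L)\leq W_\cS^2(\mu_K,\mu_L)\leq W_2^2(\mu_K,\mu_L)+2\rho\,W_2(\mu_K,\mu_L).
\end{equation}
If in addition $K\triangle L\subset(\partial K)_\delta$, then
\begin{equation}\label{eq:layer}
W_\cS^2(\mu_K,\mu_L)\leq(2\rho\delta+\delta^2)\frac{|K\triangle L|}{|K|}.
\end{equation}
\item If $\mu$ is $\kappa$-log-concave with $\kappa>0$, and $\nu\in\mathcal P_{ac,2}$, then
\begin{equation}\label{eq:talagrand}
W_\cS^2(\mu,\nu)\leq\frac2\kappa H(\nu|\mu).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V(x)=\sup_c\frac12(|x-c|^2-\rho^2)$, where $c$ ranges over the centers of the balls defining $K$. Then $V$ is finite, $V-|x|^2/2$ is convex, $\{V\leq0\}=K$, and $V=0$ on $\partial K$. Furthermore,
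\[
V(y)-V(x)\leq\rho|y-x|+\tfrac12|y-x|^2,\qquad\forall x\in K,\ y\in\R^d .
\]
Integrating against an optimal coupling and using~\eqref{eq:pyth} gives~\eqref{eq:W2}. Taking one of $x,y$ on $\partial K$ shows that $|V|\leq\rho\delta+\delta^2/2$ on $(\partial K)_\delta$, which gives~\eqref{eq:layer}.

For the second part, $H(\eta|\mu)=\mathcal E_1(\eta)+\int U\,d\eta$. Lemma~\ref{lma:glue} therefore yields
\[
0\leq H(\pi_N^t|\mu)\leq tH(\nu|\mu)-\frac{\kappa t(1-t)}2\cost(\pi_N).
\]
Divide by $t$, let $t\to0$, and then let $N\to\infty$.
\end{proof}

\section{Stable shapes}\label{sec:stable}

\begin{definition}
A \emph{$\delta$-perturbation} of a shape $K$ is a Borel set $L$ with $|L|=|K|$ and $K\triangle L\subset(\partial K)_\delta$. With $L$ ranging over these sets, put
\[
\Lambda(K)=\limsup_{\delta\to0}\ \sup_{L,\cS}\frac{W_\cS(\mu_K,\mu_L)}\delta,\qquad
\Lambda_{\rm LOT}(K)=\limsup_{\delta\to0}\ \sup_{L,\sigma}\frac{W_{2,\sigma}(\mu_K,\mu_L)}\delta .
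\]
We call $K$ \emph{stable} if $\Lambda(K)<\infty$.
\end{definition}

Let $K$ be a convex body with surface measure $\cH$. By Alexandrov's theorem, a convex function has a second-order Taylor expansion at almost every point, and so the principal curvatures of $\partial K$ exist $\cH$-a.e.~\cite{Sch}. Let $r_K\in(0,\infty]$ be the reciprocal of the smallest one, and put
\[
I(K)=\int_{\partial K}r_K\,d\cH .
\]

We will work with graphs. Put $m=d-1$. In given orthonormal coordinates, let $O\subset\R^m$ be the interior of the projection of $K$, and let $\phi:O\to\R$ be the convex function whose graph is the lower boundary of $K$. Write $J=\sqrt{1+|\nabla\phi|^2}$, and let $\lambda(z)$ be the smallest eigenvalue of $D^2\phi(z)$. The smallest principal curvature is the minimum of $\partial_{ee}\phi/(J(1+(\partial_e\phi)^2))$ over unit vectors $e$. Hence, a.e.\ on the graph,
\begin{equation}\label{eq:graph}
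1/\lambda\leq r_K\leq J^3/\lambda,\qquad d\cH=J\,dz .
\end{equation}
Let $G$ be the part of the graph where $J\leq\sqrt d$. Equivalently, $G$ consists of the boundary points with a unique outer unit normal $n$ that satisfies $n_d\leq-1/\sqrt d$. The $2d$ sets obtained in this way from the directions $\pm e_i$ cover $\partial K$ up to a null set.

\subsection{An integral rolling theorem}

The construction in Theorem~\ref{thm:explicit} needs balls that contain all of $K$, whereas $r_K$ is a local quantity. For $p\in\partial K$ with a unique outer normal $n(p)$, put
\[
\rho(p)=\sup_{x\in\operatorname{int}K}\frac{|x-p|^2}{2(p-x)\cdot n(p)} .
\]
If $\rho(p)<\infty$, then the closed ball with radius $\rho(p)$ and center $c_p=p-\rho(p)n(p)$ contains $K$. There is no pointwise bound for $\rho$ in terms of $r_K$, but there is one on average. We first prove it for functions.

\begin{lemma}\label{lma:cover}
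Let $\phi$ be convex on a bounded open convex set $O\subset\R^m$, and let $\lambda$ be the smallest eigenvalue of $D^2\phi$. At points $z$ of differentiability define
\[
\psi_z(y)=\phi(y)-\phi(z)-\nabla\phi(z)\cdot(y-z),\qquad P(z)=\sup_{y\in O\setminus\{z\}}\frac{|y-z|^2}{2\psi_z(y)} .
\]
Then $\int_OP\leq C_d\int_O1/\lambda$.
\end{lemma}

\begin{proof}
Fix $\ell>0$. It suffices to prove
\begin{equation}\label{eq:weak}
|\{P>\ell\}|\leq C_d\,|\{\lambda\leq16m^3/\ell\}|
\end{equation}
and integrate in $\ell$. If $P(z)>\ell$, choose $y$ with $\psi_z(y)<\eta_z:=|y-z|^2/(2\ell)$. The open convex set $S_z=\{\psi_z<\eta_z\}\subset O$ contains $z$ and $y$. By John's theorem there is an open ellipsoid with $E_z\subset S_z\subset mE_z$, where ellipsoids are dilated about their centers. Put $E_z'=\frac12E_z$.

\emph{Step 1: $\lambda$ is small on half of $E_z'$.} Let the longest semi-axis of $E_z$ have length $\alpha$ and direction $e$. Then $|y-z|\leq2m\alpha$, and so $\eta_z\leq2m^2\alpha^2/\ell$. For $w\in E_z'$ the points $w\pm\alpha e/2$ lie in $E_z$, where $0\leq\psi_z<\eta_z$. By convexity, $|\partial_e\psi_z|\leq2\eta_z/\alpha$ on $E_z'$. The integral of the pointwise second derivative $\partial_{ee}\phi$ over any chord of $E_z'$ parallel to $e$ is therefore at most $4\eta_z/\alpha$. Comparison with an inscribed double cone shows that $|E_z'|$ is at least $\alpha/m$ times the measure of its projection along $e$. By Fubini's theorem,
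\[
\frac1{|E_z'|}\int_{E_z'}\lambda\leq\frac{4m\eta_z}{\alpha^2}\leq\frac{8m^3}\ell .
\]
Hence $\lambda\leq16m^3/\ell$ on at least half of $E_z'$.

\emph{Step 2: engulfing.} Suppose that $w\in E_z'\cap E_{z'}'$ and $\eta_z\leq2\eta_{z'}$. The function $A=\psi_{z'}-\psi_z+\eta_z$ is affine. It satisfies $A>\psi_{z'}\geq0$ on $S_z$, and $A(w)\leq3\eta_{z'}$. Let $A_0$ be its value at the center of $E_z$. Positivity and symmetry give $|A-A_0|\leq A_0$ on $E_z$. Consequently $A_0\leq2A(w)\leq6\eta_{z'}$, and $A\leq(m+1)A_0\leq6d\,\eta_{z'}$ on $mE_z$. Thus $\psi_{z'}<6d\,\eta_{z'}$ on $S_z$. Since $\psi_{z'}$ is convex and vanishes at $z'$,
\[
z\in S_z\subset z'+6d\,(S_{z'}-z').
\]
The last set has volume at most $(12dm)^m|E_{z'}'|$.

\emph{Step 3: covering.} The heights $\eta_z$ are bounded above. Sort them into dyadic classes and go through the classes in decreasing order. In each class select a maximal family of sets $E_z'$ that are disjoint from one another and from those already selected. This gives countably many disjoint sets $E_{z_j}'$ such that every $E_z'$ meets one of them with $\eta_z\leq2\eta_{z_j}$. Step 2 gives $|\{P>\ell\}|\leq(12dm)^m\sum_j|E_{z_j}'|$, and Step 1 then gives~\eqref{eq:weak}.
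\end{proof}

\begin{proposition}\label{prp:rolling}
Every convex body satisfies $\int_{\partial K}\rho\,d\cH\leq C_dI(K)$.
\end{proposition}

\begin{proof}
Let $D=\diam K$, and choose coordinates in which a diameter is parallel to $(1,\dots,1)$. The projection of $K$ along each coordinate axis then has diameter at least $D/\sqrt2$. It suffices to estimate the integral over $G$, because the other $2d-1$ pieces are treated in the same way.

Let $p=(z,\phi(z))\in G$, $J=J(z)$, and $x=(y,x_d)\in\operatorname{int}K$. The vertical height of $x$ above the tangent plane at $p$ is $s=J\,(p-x)\cdot n(p)$. It satisfies $\psi_z(y)\leq s\leq JD$. Since $|x-p|\leq J|y-z|+s$, we have
\[
|x-p|^2\leq2J^2|y-z|^2+2s^2\leq\big(4J^2P(z)+2JD\big)s,
\]
and hence $\rho(p)\leq2J^3P(z)+J^2D$. Furthermore, $\psi_z\leq JD$ and $\sup_{y\in O}|y-z|^2\geq D^2/8$, so that $P(z)\geq D/(16J)$. Therefore $\rho(p)\leq18J^3P(z)$. Lemma~\ref{lma:cover} and~\eqref{eq:graph} now give
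\[
\int_G\rho\,d\cH\leq18d^2\int_OP\leq C_d\int_O\frac1\lambda\leq C_dI(K).\qedhere
\]
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{prp:upper}
Every convex body satisfies $\Lambda_{\rm LOT}(K)^2\leq C_dI(K)/|K|$.
\end{proposition}

\begin{proof}
We may assume that $I(K)<\infty$, so that $\rho$ is integrable by Proposition~\ref{prp:rolling}. Fix $\delta>0$ and put $Z=\{x:\dist(x,K)\leq\delta\}$. Define
\[
V(x)=\sup_{p:\,\rho(p)<\infty}\frac{|x-c_p|^2-(\rho(p)+\delta)^2}2\quad\text{for }x\in Z,
\]
and $V=+\infty$ outside $Z$. This function satisfies the hypotheses of Proposition~\ref{prp:potential}, and $\{V\leq0\}=Z$. If $L$ is a $\delta$-perturbation of $K$, both $K\triangle Z$ and $L\triangle Z$ lie in $(\partial K)_\delta$. By~\eqref{eq:mid},
\begin{equation}\label{eq:up1}
|K|\,W_{2,\sigma}^2(\mu_K,\mu_L)\leq8\int_{(\partial K)_\delta}|V| .
\end{equation}

Let $x\in(\partial K)_\delta$, and let $p\in\partial K\cap B(x,2\delta)$ have $\rho(p)<\infty$. Then $\rho(p)-2\delta\leq|x-c_p|\leq\rho(p)+\delta$, and so
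\[
|V(x)|\leq\frac{(\rho(p)+\delta)^2-|x-c_p|^2}2\leq3\delta(\rho(p)+\delta).
\]
Average over $p\in\partial K\cap B(x,2\delta)$ and integrate in $x$. This gives
\begin{equation}\label{eq:up2}
\int_{(\partial K)_\delta}|V|\leq3\delta^2\int_{\partial K}(\rho+\delta)\,w_\delta\,d\cH,\qquad
w_\delta(p)=\frac1\delta\int_{(\partial K)_\delta\cap B(p,2\delta)}\frac{dx}{\cH(\partial K\cap B(x,2\delta))}.
\end{equation}
Each ball in the denominator contains a ball $B(q,\delta)$ with $q\in\partial K$ and $|q-p|\leq3\delta$. Since $\partial K$ is a compact Lipschitz surface, $\cH(\partial K\cap B(q,\delta))\geq c_K\delta^{d-1}$ for all small $\delta$. Thus $w_\delta$ is bounded uniformly in $p$ and small $\delta$. If the normal at $p$ is unique, then near $p$ the boundary is a $1$-Lipschitz graph over the tangent plane. In that case $c_K$ can be replaced by $c_d$ once $\delta$ is small enough, and $\limsup_{\delta\to0}w_\delta(p)\leq C_d$.

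The reverse Fatou lemma, applied in~\eqref{eq:up1} and~\eqref{eq:up2}, yields $|K|\Lambda_{\rm LOT}(K)^2\leq C_d\int\rho\,d\cH$. Proposition~\ref{prp:rolling} completes the proof.
\end{proof}

\subsection{The lower bounds}

Our unfavorable schedules force mass to move along prescribed lines.

\begin{lemma}\label{lma:needle}
Assume that bounded Borel sets $K,L$ of positive volume meet every line parallel to $v\neq0$ in sets of equal length. Then there are a schedule $\cS$ and a coupling $\pi$ of $\mu_K,\mu_L$ such that $W_\cS^2(\mu_K,\mu_L)=\cost(\pi)$ and $y-x\in\R v$ for $\pi$-a.e.\ $(x,y)$.
\end{lemma}

\begin{proof}
Use the cyclic schedule in an orthonormal basis $e_1,\dots,e_m$ of $v^\perp$. The two measures have the same projection to $v^\perp$, so we may use the same cells for both. By~\eqref{eq:cyclic} with $D$ large, $\int|(y-x)\cdot e_i|\,d\pi_N\to0$ for $i\leq m$. Take for $\pi$ a subsequential weak limit of $\pi_N$. The costs converge because the supports are bounded.
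\end{proof}

\begin{proposition}\label{prp:nonconvex}
If a shape $K$ is not convex, there is $c>0$ such that for all small $\delta$ some $\delta$-perturbation $L$ and some schedule satisfy $W_\cS(\mu_K,\mu_L)\geq c\sqrt\delta$.
\end{proposition}

\begin{proof}
The interior of $K$ is dense in $K$ and its complement is open. Hence some point outside $K$ lies between two interior points. Choose coordinates $(w,t)\in\R^m\times\R$ in which these are $(0,0)$ and $(0,t_\pm)$, with $t_-<0<t_+$. Take $\gamma>0$ such that the ball of radius $2\gamma$ about the first point misses $K$ and those about the other two lie in $K$.

For $|w|<\gamma$, let $\alpha(w)$ be the first $t>t_-$ with $(w,t)\in\partial K$, and let $\beta(w)$ be the first $t>0$ with $(w,t)\in K$. These functions are lower semicontinuous, and $t_-+\gamma\leq\alpha<0$ and $\beta\geq\gamma$. For $\delta<\gamma$, form $L$ by removing the interval $(\alpha-\delta,\alpha)$ and adding $(\beta-\delta,\beta)$ on each of these lines. This is a $\delta$-perturbation, and Lemma~\ref{lma:needle} applies with $v=e_d$.

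The half-tube $\{|w|<\gamma,\ t>0\}$ gains the mass $c_d\gamma^m\delta/|K|$. Under $\pi$ this mass must come from $\{|w|<\gamma,\ t\leq-\gamma\}$, and so it travels a distance at least $\gamma$.
\end{proof}

For a convex body, the lines will be almost tangent to the boundary, in the direction of least curvature. This direction varies from point to point, so we first localize by median cuts.

\begin{proposition}\label{prp:lower}
Every convex body satisfies $\Lambda(K)^2\geq c_dI(K)/|K|$.
\end{proposition}

\begin{proof}
Choose coordinates with $\int_Gr_K\,d\cH\geq I(K)/(2d)$. By~\eqref{eq:graph},
\begin{equation}\label{eq:low0}
\int_O\frac1\lambda\geq\frac{I(K)}{2d^3}.
\end{equation}

\emph{Step 1: a tree of boxes.} Let $\bar\mu$ be the projection of $\mu_K$ to $\R^m$. Its density $g$ is positive and continuous on $O$. Start from a cube containing $O$, and cut every box across one of its longest sides into two boxes of equal $\bar\mu$-mass. We take the boxes to be open and ignore the null set of cuts. Let $Q_n(z)$ be the box of depth $n$ containing $z$. For a box $Q$, let $h(Q)$ be its shortest side length, and put $h_n=h(Q_n(z))$.

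The $\bar\mu$-mean of the sum of the side lengths of $Q_n(z)$ is multiplied by at most $1-1/(2m)$ at each step. Since the boxes are nested, $\diam Q_n(z)\to0$ for a.e.\ $z\in O$. For such $z$ and large $n$, the closure of $Q_n(z)$ lies in $O$ and $\sup g\leq2\inf g$ on it. From then on, each cut leaves at least a third of the side being cut, which is a longest side. Every side is eventually cut again, and the longest side length never increases. Consequently, for all large $n$,
\begin{equation}\label{eq:fat}
\diam Q_n(z)\leq3\sqrt m\,h_n,\qquad h_{n+1}\geq h_n/3 .
\end{equation}

\emph{Step 2: perturbing over flat boxes.} Call a box $Q$ of the tree \emph{$\delta$-flat} if $\overline Q\subset O$, the vertical chords of $K$ over $Q$ have length at least $\delta$, and there are a unit vector $e\in\R^m$ and $\beta\in\R$ such that
\begin{equation}\label{eq:flat}
|\phi(y+te)-\phi(y)-\beta t|\leq\delta/10\qquad\text{whenever }y,\,y+te\in Q .
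\end{equation}
For such a box, let $h=h(Q)$, let $\frac12Q$ be the concentric box of half the size, and put
\[
F_Q=\big\{(y,\phi(y)+s):y\in\tfrac12Q,\ 0<s<\delta/10\big\},\qquad
v_Q=\Big(\frac h8e,\ \frac h8\beta-\frac\delta2\Big).
\]
Then $F_Q\subset K\cap(\partial K)_\delta$. If $x=(y,\phi(y)+s)\in F_Q$ and $u\in[1/2,3/2]$, the point $x+uv_Q$ lies over $Q$. By~\eqref{eq:flat}, its signed height above the graph differs from $s-u\delta/2$ by at most $\delta/10$, and so lies in $(-\delta,0)$. Therefore
\begin{equation}\label{eq:outside}
F_Q+uv_Q\subset\big((Q\times\R)\cap(\partial K)_\delta\big)\setminus K,\qquad1/2\leq u\leq3/2 .
\end{equation}

Take any finite family of disjoint $\delta$-flat boxes, and form $L$ from $K$ by replacing each $F_Q$ with $F_Q+v_Q$. This is a $\delta$-perturbation of $K$. Begin a schedule with the cuts at the strict ancestors of the chosen boxes. Every modification preserves the volume in its column $Q\times\R$, so these cuts bisect both $\mu_K$ and $\mu_L$. In each chosen column, continue with the schedule of Lemma~\ref{lma:needle} for $v_Q$, serving the columns in turn. By~\eqref{eq:outside}, any point of $K$ that moves parallel to $v_Q$ into $F_Q+v_Q$ travels at least $|v_Q|/2\geq h/16$. Hence~\eqref{eq:def} gives
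\[
|K|\,W_\cS^2(\mu_K,\mu_L)\geq\sum_Q|F_Q|\frac{h(Q)^2}{256}=c_d\,\delta\sum_Qh(Q)^2|Q| .
\]
The maximal $\delta$-flat boxes are disjoint. Let $H_\delta$ equal $h(Q)$ on each such box $Q$, and zero elsewhere. Exhausting them by finite families, we obtain
\begin{equation}\label{eq:low1}
|K|\sup_{L,\cS}\frac{W_\cS^2(\mu_K,\mu_L)}{\delta^2}\geq c_d\int_O\frac{H_\delta^2}\delta .
\end{equation}

\emph{Step 3: the size of flat boxes.} Let $z$ be a point where the conclusions of Step 1 hold and $\phi$ has a second-order expansion. Let $e$ be a unit eigenvector for $\lambda=\lambda(z)$, and put $\beta=\nabla\phi(z)\cdot e$. For $y,y+te\in Q_n(z)$ the other eigendirections cancel, and
\[
\phi(y+te)-\phi(y)-\beta t=\frac\lambda2\Big(\big((y+te-z)\cdot e\big)^2-\big((y-z)\cdot e\big)^2\Big)+o(h_n^2).
\]
Fix $\varepsilon>0$. By~\eqref{eq:fat}, the absolute value of this expression is at most $5m(\lambda+\varepsilon)h_n^2$ for large $n$. Let $n$ be the first index with $50m(\lambda+\varepsilon)h_n^2\leq\delta$. It tends to infinity as $\delta\to0$. For small $\delta$, the box $Q_n(z)$ is thus $\delta$-flat, and~\eqref{eq:fat} gives
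\[
H_\delta(z)^2\geq h_n^2\geq\frac{\delta}{450m(\lambda+\varepsilon)} .
\]
It follows that $\liminf_{\delta\to0}H_\delta^2/\delta\geq1/(450m\lambda)$ a.e., including where $\lambda=0$. Apply Fatou's lemma in~\eqref{eq:low1} and use~\eqref{eq:low0}.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
For a shape $K\subset\R^d$ the following are equivalent:
\begin{enumerate}
\item $K$ is stable, that is, $\Lambda(K)<\infty$;
\item $\Lambda_{\rm LOT}(K)<\infty$;
\item $K$ is convex and $\int_{\partial K}r_K\,d\cH<\infty$.
\end{enumerate}
Moreover, every convex body satisfies
\[
\frac{c_d}{|K|}\int_{\partial K}r_K\,d\cH\leq\Lambda(K)^2\leq\Lambda_{\rm LOT}(K)^2\leq\frac{C_d}{|K|}\int_{\partial K}r_K\,d\cH .
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prp:LOT} gives $\Lambda\leq\Lambda_{\rm LOT}$ for all shapes. Both are infinite for nonconvex shapes by Proposition~\ref{prp:nonconvex}. For convex bodies apply Propositions~\ref{prp:upper} and~\ref{prp:lower}.
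\end{proof}

\begin{corollary}
No polytope is stable. The unit ball of $\ell^p$ in $\R^d$, $1\leq p\leq\infty$, is stable if and only if $1<p<3$.
\end{corollary}

\begin{proof}
On a facet $r_K=\infty$. For $1<p<\infty$, the second fundamental form of the sphere of $\ell^p$ is comparable to the restriction of $\operatorname{diag}(|x_i|^{p-2})$ to the tangent space. Hence $r_K\leq C\sum_i|x_i|^{2-p}$, which is integrable if $p<3$. If $p\geq3$, then near $-e_d$ the lower boundary satisfies $\lambda\leq\partial_{11}\phi\leq C|z_1|^{p-2}$, and so $1/\lambda$ is not integrable.
\end{proof}

\begin{remark}
Stability is a statement about all schedules at once, and the schedule in Proposition~\ref{prp:lower} depends on $K$ and $\delta$. Theorem~\ref{thm:main} does not decide whether one particular schedule, such as the cyclic coordinate schedule, gives a Lipschitz estimate at a polytope.
\end{remark}

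\section{Manifolds of convex shapes and log-concave densities}\label{sec:manifolds}

We first remove the restriction to equal volumes. Let $d_H$ be the Hausdorff distance.

\begin{lemma}\label{lma:hausdorff}
If $K$ is stable, there are $C,\delta_0>0$ such that
\[
W_\cS(\mu_K,\mu_L)\leq C\,d_H(K,L)
\]
for all schedules and all convex bodies $L$ with $d_H(K,L)\leq\delta_0$. If $K$ is $\rho$-convex and contains a ball of radius $r$, one can take $\delta_0=r/2$ and $C=20\sqrt d\,\rho/r$.
\end{lemma}

\begin{proof}
Translate so that $B(0,r)\subset K\subset\overline B(0,D)$, where $D=\diam K$. Assume that $\varepsilon=d_H(K,L)/r\leq1/2$. Comparing support functions gives $(1-\varepsilon)K\subset L\subset(1+\varepsilon)K$. The factor $\tau$ with $|\tau L|=|K|$ thus lies between $1/(1+\varepsilon)$ and $1/(1-\varepsilon)$, and
\[
(1-2\varepsilon)K\subset\tau L\subset(1+4\varepsilon)K .
\]
Hence $\tau L$ is a $4\varepsilon D$-perturbation of $K$. Also, $W_\cS(\mu_L,\mu_{\tau L})\leq3\varepsilon D$ by~\eqref{eq:scale}. The first claim follows from stability and the triangle inequality.

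In the $\rho$-convex case $D\leq2\rho$, and $|K\triangle\tau L|=2|K\setminus\tau L|\leq4d\varepsilon|K|$. Applying~\eqref{eq:layer} with $\delta=8\varepsilon\rho\leq4\rho$, we find
\[
W_\cS(\mu_K,\mu_L)\leq(\sqrt{192d}+6)\,\varepsilon\rho\leq20\sqrt d\,\varepsilon\rho.\qedhere
\]
\end{proof}

Let $\Theta$ be a compact connected Riemannian manifold, possibly with boundary, with distance $d_\Theta$. We call a family $\{\mu_\theta\}_{\theta\in\Theta}\subset\mathcal P_{ac,2}$ \emph{regular} if its members are distinct, the functions $\theta\mapsto\int f\,d\mu_\theta$ are $C^1$ for all $f\in C_c^\infty(\R^d)$, and no nonzero tangent vector is annihilated by all their differentials. This says that the parameters are not redundant. We measure the size of the cells after $N$ cuts by
\[
q(\cS_N)=\sup_\theta\Big(\sum_b\int_{\Omega_b^{\mu_\theta}}|x-x_b(\mu_\theta)|^2d\mu_\theta\Big)^{1/2}.
\]

\begin{theorem}\label{thm:manifold}
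Assume that $\{\mu_\theta\}$ is a regular family of one of the following types.
\begin{enumerate}
\item[(a)] There is a stable shape $K$ such that, locally in $\theta$, we have $\mu_\theta=F_\theta\sharp\mu_K$ for a $C^1$ family of invertible affine maps.
\item[(b)] $\mu_\theta=\mu_{K_\theta}$, where the bodies $K_\theta$ are $\rho$-convex for a fixed $\rho$, and $\theta\mapsto K_\theta$ is Lipschitz for $d_H$.
\item[(c)] Each $\mu_\theta$ is $\kappa$-log-concave for a fixed $\kappa>0$, and $H(\mu_{\theta'}|\mu_\theta)\leq M\,d_\Theta(\theta,\theta')^2$ for a fixed $M$.
\end{enumerate}
Then there are $c,C,q_0>0$ such that, for every schedule and all $\theta,\theta'$,
\begin{equation}\label{eq:bilip}
c\,d_\Theta(\theta,\theta')\leq W_2(\mu_\theta,\mu_{\theta'})\leq W_\cS(\mu_\theta,\mu_{\theta'})\leq C\,d_\Theta(\theta,\theta').
\end{equation}
Furthermore, whenever $q(\cS_N)\leq q_0$,
\begin{equation}\label{eq:finite}
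c\,d_\Theta(\theta,\theta')\leq\hat W_{\cS_N}(\mu_\theta,\mu_{\theta'})\leq C\,d_\Theta(\theta,\theta').
\end{equation}
For the cyclic schedule in the $d$ coordinate directions, \eqref{eq:finite} holds for all large $N$.
\end{theorem}

\begin{proof}
We begin with the upper bounds. In case (c) use~\eqref{eq:talagrand}. In cases (a) and (b) the supports are uniformly bounded, so it suffices to treat nearby parameters. In case (b) the inradii are bounded below by compactness, and Lemma~\ref{lma:hausdorff} applies with uniform constants. In case (a), cover $\Theta$ by finitely many neighborhoods on which $F_\theta$, its derivative in $\theta$, and $F_\theta^{-1}$ have bounded coefficients. The body $L=F_\theta^{-1}F_{\theta'}K$ satisfies $d_H(K,L)\leq Cd_\Theta(\theta,\theta')$, and we combine~\eqref{eq:affine} with Lemma~\ref{lma:hausdorff}. The upper bound in~\eqref{eq:finite} then follows from~\eqref{eq:order}.

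Next, the unit tangent bundle of $\Theta$ is compact, so finitely many $f_i\in C_c^\infty$ make $\theta\mapsto(\int f_i\,d\mu_\theta)_i$ an immersion. It separates all sufficiently close distinct parameters. By compactness, finitely many further functions separate the remaining pairs. A $C^1$ embedding of a compact manifold is bi-Lipschitz. After rescaling, we may thus assume that $\|\nabla f_i\|_\infty\leq1$, $\|D^2f_i\|_\infty\leq1$, and
\begin{equation}\label{eq:test}
2c\,d_\Theta(\theta,\theta')\leq\max_i\Big|\int f_i\,d(\mu_{\theta'}-\mu_\theta)\Big|
\end{equation}
for some $c>0$. The right-hand side is at most $W_2(\mu_\theta,\mu_{\theta'})$, which proves~\eqref{eq:bilip}.

To prove the lower bound in~\eqref{eq:finite}, let $f$ be one of the $f_i$. Put $x_b=x_b(\mu_\theta)$, $y_b=x_b(\mu_{\theta'})$, and $g_b=\int_0^1\nabla f((1-t)x_b+ty_b)\,dt$. Then $|g_b|\leq1$ and
\[
|f(y)-f(x)-g_b\cdot(y-x)|\leq\tfrac12\big(|x-x_b|+|y-y_b|\big)|y-x| .
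\]
Integrate against $m_b\pi_{N,b}$ and sum over $b$. Since $\int(y-x)\,d\pi_{N,b}=y_b-x_b$, the Cauchy--Schwarz inequality gives
\[
\Big|\int f\,d(\mu_{\theta'}-\mu_\theta)\Big|\leq\hat W_{\cS_N}(\mu_\theta,\mu_{\theta'})+q(\cS_N)\,W_{\cS_N}(\mu_\theta,\mu_{\theta'}).
\]
By~\eqref{eq:bilip}, the last term is at most $c\,d_\Theta(\theta,\theta')$ if $q(\cS_N)\leq q_0:=c/C$. It is then absorbed in~\eqref{eq:test}.

Finally, let $\Pi$ be the projection onto $[-D/2,D/2]^d$. After at least $k$ rounds of the cyclic schedule, \eqref{eq:cyclic} gives $\sum_bm_b\diam(\Pi\Omega_b^{\mu_\theta})^2\leq dD^22^{-k}$. Hence
\[
q(\cS_N)\leq\sup_\theta\|x-\Pi x\|_{L^2(\mu_\theta)}+\sqrt d\,D\,2^{-k/2}.
\]
The family is compact in $W_2$ by~\eqref{eq:bilip}, so the first term tends to zero as $D\to\infty$. Choose $D$ and then $k$ large.
\end{proof}

The distance $\hat W_{\cS_N}$ is the Euclidean distance between the vectors $(\sqrt{m_b}\,x_b(\mu))_b\in\R^{d(N+1)}$. A global minimizer of the MDS stress in this dimension reproduces these distances exactly. By~\eqref{eq:finite}, it is a bi-Lipschitz copy of the sampled parameters. Neither the distortion nor the required number of cuts grows as the sample becomes denser.

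\section{Rotation manifolds}\label{sec:rotation}

Although an isometry with a circle is ruled out in general by~\cite{NN}, the rotations of a stable shape are recovered with bounded distortion.

\begin{corollary}
Assume that $K\subset\R^d$ is stable, and let $\Gamma=\{R\in SO(d):RK=K\}$. Then \eqref{eq:bilip} and~\eqref{eq:finite} hold for the family $\{\mu_{RK}\}$ with $\Theta=SO(d)/\Gamma$.
\end{corollary}

\begin{proof}
The family is of type (a), so only the condition on tangent vectors needs proof. By homogeneity we check it at the identity. Let $\xi$ be skew-symmetric, and suppose that $\int f(e^{t\xi}x)\,d\mu_K$ has zero derivative at $t=0$ for every $f\in C_c^\infty$. Replacing $f$ by $f\circ e^{s\xi}$ shows that the derivative vanishes at every $t$. Hence $e^{t\xi}\in\Gamma$, and $\xi$ represents the zero tangent vector.
\end{proof}

\subsection{Ellipses}

Let $R_t$ be the rotation of the plane by the angle $t$ about the origin.

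\begin{theorem}\label{thm:ellipse}
Assume that $\mu_0$ is uniform on a solid ellipse with center $u$ and semi-axes $a>b>0$, and let $\mu_t=R_t\sharp\mu_0$. Put
\[
\Delta(\cS)=\sup_{\mu_s\neq\mu_t}\frac{W_\cS(\mu_s,\mu_t)}{W_2(\mu_s,\mu_t)} .
\]
Then $\Delta(\cS)\leq\sqrt{1+a^2/b^2}$ for every schedule. If $u=0$, some schedule attains this bound, and every schedule satisfies $\Delta(\cS)\geq\frac8{3\pi}\sqrt{1+a^2/b^2}$.
\end{theorem}

\begin{proof}
Identity~\eqref{eq:center} also holds for $W_2$, so we may assume that $u=0$. We may also rotate the measures and the schedule together. It is thus enough to compare $\mu_0$ with $\mu_t$, where $\mu_t$ is uniform on $\{x\cdot\Sigma_t^{-1}x\leq1\}$ and $\Sigma_t=R_t\operatorname{diag}(a^2,b^2)R_{-t}$. The covariance of $\mu_t$ is $\Sigma_t/4$. Applying~\eqref{eq:pyth} with $V(x)=\frac{a^2}2(x\cdot\Sigma_0^{-1}x-1)$ gives
\[
W_\cS^2(\mu_0,\mu_t)\leq\frac{a^2}4\big(\tr(\Sigma_0^{-1}\Sigma_t)-2\big)=\frac{(a^2-b^2)^2}{4b^2}\sin^2t .
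\]
On the other hand, by~\cite[Section 5.1]{NN},
\begin{equation}\label{eq:ellipseW2}
W_2^2(\mu_0,\mu_t)=\frac{a^2+b^2-\sqrt{(a^2+b^2)^2-(a^2-b^2)^2\sin^2t}}2\geq\frac{(a^2-b^2)^2}{4(a^2+b^2)}\sin^2t,
\end{equation}
and the ratio of the two sides of this inequality tends to $1$ as $t\to0$. The upper bound follows.

For the lower bounds, rotate the coordinates and shift $t$ so that the first direction of $\cS$ is $e_2$ and $\Sigma_t$ is as above. Put
\[
\zeta(t)=\frac{\Sigma_te_2}{\sqrt{e_2\cdot\Sigma_te_2}},\qquad\text{so that}\qquad|\zeta'(0)|=\frac{a^2-b^2}b .
\]
Write the ellipse as the image of the unit disc under $\Sigma_t^{1/2}$. The center of mass of a unit half-disc is at distance $4/(3\pi)$ from the origin. Hence the two halves of $\mu_t$ have centers of mass $\pm\frac4{3\pi}\zeta(t)$, and
\[
W_\cS(\mu_0,\mu_t)\geq\hat W_{\cS_1}(\mu_0,\mu_t)=\frac4{3\pi}|\zeta(t)-\zeta(0)| .
\]
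Divide by $W_2(\mu_0,\mu_t)$, let $t\to0$, and use~\eqref{eq:ellipseW2} to obtain the lower bound on $\Delta(\cS)$.

Now take the cyclic schedule in the single direction $e_2$. Let $X$ be one coordinate of a uniform point in the unit disc. After $k$ rounds, the centers of mass are $\omega_j\zeta(t)$, where $\omega_j$ is the mean of $X$ on the $j$th of its $2^k$ quantile intervals. Since $2^{-k}\sum_j\omega_j^2\to\mathbb EX^2=1/4$, we get $W_\cS(\mu_0,\mu_t)\geq\frac12|\zeta(t)-\zeta(0)|$. Letting $t\to0$ yields $\Delta(\cS)\geq\sqrt{1+a^2/b^2}$.
\end{proof}

For the ellipse with $a=5$ and $b=2$ used in the experiments of~\cite{NN}, this gives $W_2\leq W_\cS\leq2.7\,W_2$ on the whole rotation manifold, for every schedule.

\subsection{Nonconvex shapes}

Proposition~\ref{prp:nonconvex} used a schedule and a perturbation adapted to the shape. For some nonconvex shapes, rotations alone defeat every schedule.

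\begin{theorem}\label{thm:S}
Let $K=-K$ be a shape in the plane, and put $P_+=\{x_2\geq0\}$. Assume that there is a bounded open set $U\subset\{x_1>0\}$ such that $\partial U$ misses $K\cap P_+$, and $U\cap\operatorname{int}K$ meets the $x_1$-axis. Let $\mu_t=R_t\sharp\mu_K$. Then there is $c>0$ such that every schedule satisfies
\[
W_\cS(\mu_s,\mu_t)\geq c\,|s-t|^{1/2}
\]
for all $s,t$ in some open interval. In particular, the curve $t\mapsto\mu_t$ has infinite length for $W_\cS$, although it is Lipschitz for $W_2$.
\end{theorem}

\begin{proof}
After rotating the schedule and shifting $t$, we may assume that the first direction is $e_2$. By central symmetry, the first cut of every $\mu_t$ can be taken along the $x_1$-axis. Put $K_t=R_tK\cap P_+$. By compactness there are $\gamma,t_0>0$ such that $\dist(K_t,\partial U)\geq\gamma$ for $|t|\leq t_0$. Decrease $t_0$ so that these rotations move the points of $K$ by less than $\gamma$. A point $x\in K_t$ then lies in $U$ if and only if $R_{-t}x$ does. Writing $\vartheta$ for the polar angle on $\{x_1>0\}$, we obtain
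\[
M(t):=|K_t\cap U|=|K\cap U\cap\{\vartheta\geq-t\}| .
\]
The set $K\cap U$ contains a disc centered on the positive $x_1$-axis. After decreasing $t_0$ again, $M(t)-M(s)\geq c_0(t-s)$ for $-t_0\leq s\leq t\leq t_0$ and some $c_0>0$.

A coupling of $\mu_s$ and $\mu_t$ that respects the first cut sends $K_s$ to $K_t$. It must move a mass at least $c_0(t-s)/|K|$ from outside $U$ into $U$, over a distance at least $2\gamma$. This proves the estimate. Splitting the interval into $n$ equal parts bounds the length below by a multiple of $\sqrt n$. Finally, $W_2(\mu_s,\mu_t)\leq|s-t|\max_K|x|$.
\end{proof}

\begin{remark}
The hypotheses hold for a letter S lying on its side, namely $K=K'\cup(-K')$ with
\[
K'=\big([-1,1]\times[-3,3]\big)\cup\big([-1,5]\times[-3,-1]\big)\cup\big([3,5]\times[-3,3]\big),
\]
and $U=(2,6)\times(-\frac12,4)$. They still hold if the corners are slightly and symmetrically rounded. Thus convexity cannot be replaced in Theorem~\ref{thm:manifold} by smoothness and simple connectedness, even if the schedule is chosen with knowledge of the data.
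\end{remark}

\end{document}
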